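# Globally Optimal Online Bandwidth Selection to High Precision: Polylogarithmic Overhead for the Square Loss and NP-Hardness for the Hinge Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Online kernel selection in a continuous kernel space asks for the best kernel at every round. The usual criteria are nonconvex in the bandwidth, so gradient steps carry no global guarantee, while accurate grids are polynomially large. We show that, for the square loss, global selection costs little more than learning with one kernel. Consider Gaussian kernels with $m$ bandwidth parameters, and let $L\ge m$ bound the logarithms of the horizon, the parameter ranges and the precision $1/\varepsilon$. We prove that kernel ridge regression, on arbitrary data in any dimension, extends to complex bandwidths in a sector of angle $\Theta(L^{-3})$. Consequently, $L^{O(m)}$ fixed-kernel learners suffice to select, at every round, a global $\varepsilon$-optimum of the regularized loss, the marginal likelihood or the leave-one-out error. Combining their forecasts attains the regret bound of the best kernel up to an additive $L^{O(m)}$. For axis-aligned bandwidths in $\mathbb R^d$ with $d\le L$, a round takes $L^{O(d)}$ arithmetic operations. Under the Exponential Time Hypothesis, the exponent cannot be made $o(m)$. For the hinge loss, selecting even one bandwidth is NP-hard when the dimension is unbounded and the regularization and precision are given in binary.

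## 1 Introduction

The accuracy of a kernel method depends heavily on its bandwidth. Offline, one chooses the bandwidth by optimizing a criterion such as the cross-validation error or the marginal likelihood. Online, the criterion changes with each example, and the learner has little time to respond. Zhang and Liao [2020] set the goal of selecting the optimal kernel from a continuum at each round, with sublinear regret and a per-round cost that does not grow with the stream.

Approaches for finite kernel sets [Yang *et al.*, 2012] pay for each candidate. Adaptive approaches move the bandwidth by gradient descent [Chen *et al.*, 2016; Zhang and Liao, 2020]; see also [Zhang *et al.*, 2021]. They do not certify that the selected kernel is optimal, and the $O(\sqrt T)$ regret bound of Zhang and Liao assumes that the hypotheses take values of order $1/\sqrt T$. Li and Liao [2022] showed that learners keeping $B$ examples can incur regret of order $T/\sqrt B$, so small budgets require structure in the data.

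Offline, kernel path algorithms follow the solution as the bandwidth changes [Wang *et al.*, 2007]. The guarantee of Giesen *et al.* [2014] for support vector machines uses $O(1/\varepsilon)$ solutions. Kernel *entries* can be expanded efficiently in the bandwidth [Kressner *et al.*, 2020], but selection depends on the *inverse* of the regularized kernel matrix. With ridge parameter $\lambda$, a Neumann series controls this inverse only for relative bandwidth changes of order $\lambda/T$, which leaves polynomially many kernels to train. Fast methods with guarantees, such as [Jézéquel *et al.*, 2019; Schäfer *et al.*, 2021], treat one kernel at a time and assume bounded or evenly spread inputs.

In this paper we determine when the global selection problem can be solved efficiently to high precision. Our main structural result is that a regularized Gaussian kernel matrix stays invertible when its parameters are rotated into the complex plane by an inverse polylogarithmic angle. The angle does not depend on the dimension or the geometry of the data. For the square loss and a fixed number of bandwidths, the whole continuum of trained hypotheses can therefore be interpolated from polylogarithmically many of them. We call this *path sketching*. In fixed dimension it gives global selection, including by leave-one-out cross-validation, in polylogarithmic time per round. We then show that, under standard complexity assumptions, neither the exponential dependence on the number of bandwidths nor the choice of loss is an artifact.

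Several tools are borrowed. Turning a zero-free region into an algorithm follows Barvinok [2016], and Lemma 1 uses the conjugation of Combes and Thomas [1973]. Our fixed-kernel learners use dependency tests [Engel *et al.*, 2004] and Taylor features [Jézéquel *et al.*, 2019]. The hinge-loss reduction adapts the hardness of quadratic programs with one negative eigenvalue [Pardalos and Vavasis, 1991; Matsui, 1996] and the linear limit of the Gaussian kernel [Keerthi and Lin, 2003].

## 2 Notations and Background

Let $(x_t,y_t)\in\mathcal X\times[-1,1]$, $t\le T$, be an arbitrary sequence, and write $[a]_+=\max\{a,0\}$. Given maps $\phi_1,\dots,\phi_m$ from $\mathcal X$ into Hilbert spaces, the candidate kernels are
$$
\kappa_\gamma(x,x')=\exp\Big(-\frac12\sum_{j=1}^m\gamma_j\|\phi_j(x)-\phi_j(x')\|^2\Big),
$$
with reproducing kernel Hilbert spaces $\mathcal H_\gamma$. Isotropic Gaussian kernels in any dimension have $m=1$. So do Laplace kernels, by the embedding theorem of Schoenberg [1938]. We call the family *axis-aligned* if $\mathcal X=\mathbb R^d$ and the $\phi_j$ are the projections onto the blocks of a partition of the coordinates.

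The parameter $\theta=(\ln\gamma_1,\dots,\ln\gamma_m,\ln\lambda)$ ranges over a box $\Omega$, whose sides may be single points. Fix a precision $\varepsilon>0$. Let $L\ge10$ be an upper bound on $m$, $\ln(T+1)$, $\ln(1/\varepsilon)$, the side lengths of $\Omega$, and $|\ln\lambda|$ on $\Omega$. Constants in $O(\cdot)$ are absolute.

After round $t$, let $K$ be the kernel matrix, $M=K+\lambda I$ and $\omega=M^{-1}y$. The hypothesis $h_{t,\theta}=\sum_{a\le t}\omega_a\kappa_\gamma(\cdot,x_a)$ minimizes $\sum_{a\le t}(f(x_a)-y_a)^2+\lambda\|f\|_{\mathcal H_\gamma}^2$. We consider three criteria:
$$
J_t^{\rm RL}=\lambda y^\top\omega,\qquad
J_t^{\rm ML}=y^\top\omega+\ln\det M,\qquad
J_t^{\rm CV}=\sum_{a\le t}\Big(\frac{\omega_a}{(M^{-1})_{aa}}\Big)^2.
$$
They are the optimal regularized loss, twice the negative log marginal likelihood up to a constant, and the leave-one-out error. Indeed, $\omega_a/(M^{-1})_{aa}$ is the residual at $x_a$ of the hypothesis trained without example $a$.

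We count real arithmetic operations, including elementary functions and the floor function. Evaluating a distance or storing an instance has unit cost. We use two published results.

**Fact 1** [Gammerman *et al.*, 2004]**.** For any kernel, let the *forecast* $z_t$ be the value at $x_t$ of the ridge solution trained on the first $t-1$ examples and $(x_t,0)$. For every $f$ in the RKHS,
$$
\sum_{t\le T}(z_t-y_t)^2\le\sum_{t\le T}(f(x_t)-y_t)^2+\lambda\|f\|^2+\ln\det(I+K/\lambda).
$$

**Fact 2** [Renegar, 1992]**.** Feasibility of $s$ polynomial inequalities of degree at most $D\ge2$ in $k$ real variables can be decided in $(sD)^{O(k)}$ operations. The bit complexity has an additional factor polynomial in the coefficient length.

## 3 Path Sketching Approach

The approach has two parts. The first compresses the continuum of kernels, and the second compresses the examples.

**Kernel Path Sketching:** For a sufficiently large absolute constant $C_0$, set
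$$
\rho_0=192L^{3/2},\qquad \tau=\frac1{48\rho_0^2},\qquad p=\lceil C_0(L+m\ln L)\rceil,\qquad \Lambda=p^{m+1}.
$$
Cut $\Omega$ into at most $(1+2L/\tau)^{m+1}$ boxes of side at most $\tau/2$. In each box, place the tensor grid with $p$ Chebyshev nodes per nondegenerate side. We call these points *anchors*. They do not depend on the data, and their number is $N=L^{O(m)}$. For one bandwidth and fixed $\lambda$, we have $N=O(L^5)$.

Let $c(\theta)\in\mathbb R^N$ hold the Lagrange interpolation weights of a box containing $\theta$, with zeros elsewhere. The Lebesgue constant of $p$ Chebyshev nodes is at most $p$, so $\|c(\theta)\|_1\le\Lambda$.

A *statistic* is one of the following functions of $\theta$: a criterion $J_t$, a value $h_{t,\theta}(x)$, or the forecast $z_t(\theta)$. At anchor $i$, a fixed-kernel learner reports the value of a statistic $F$ as a number $\widehat F_i$ with error at most $2^{-p}$. The *path sketch* of $F$ is the piecewise polynomial
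$$
\widehat F(\theta)=\sum_{i\le N}c_i(\theta)\widehat F_i. \tag{1}
$$

**Example Sketching:** Any fixed-kernel learner with this accuracy can be used. We give three.

The *dense learner* maintains $M^{-1}$ and $\det M$ by block updates.

The *dictionary learner* stores $x_t$ if the squared distance from $\kappa_\gamma(\cdot,x_t)$ to the span of the stored kernel functions exceeds $\nu=2^{-4p}$. It then replaces $\kappa_\gamma(\cdot,x_t)$ by its projection onto the current span, and performs linear ridge regression in an orthonormal basis of that span.

The *local learner* applies to axis-aligned kernels with $d\le L$. It rescales the coordinates so that all $\gamma_j=1$ and divides $\mathbb R^d$ into unit cells. Set
$$
q=\lceil2p/L\rceil+8,\qquad \rho=16qL^{3/2},\qquad k=\lceil2d(\rho+2)^2+3p\rceil.
$$
The *window* of a cell consists of the cells within $\lceil\rho\rceil$ steps of it in every coordinate. Each cell uses its center as the origin, and uses the features
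$$
\varphi(x)=(\varphi_\alpha(x))_{|\alpha|\le k},\qquad \varphi_\alpha(x)=e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}.
$$
It maintains $G=\lambda I+\sum\varphi(x_a)\varphi(x_a)^\top$ and $s=\sum y_a\varphi(x_a)$, summed over the examples in its window. These define
$$
f(x)=\varphi(x)^\top G^{-1}s,\qquad u(x)=\varphi(x)^\top G^{-1}\varphi(x).
$$
When $x_t$ falls in the cell itself, the cell updates $G$ and $s$ and then tests whether $u(x_t)>1/2$. If so, the example enters the cell's buffer. Otherwise it is added to the cell's *moments* and discarded. The moments are the sums of all monomials in the $d+2$ variables $(x,e^{-\|x\|^2/2},y)$ of degree at most $8kp$ in each variable.

## 4 Application to Online Kernel Selection

Algorithm 1 selects a kernel by minimizing the path sketch of the criterion. The selected hypothesis can be evaluated at any instance through (1). For prediction against an adversary, the algorithm combines the forecasts of the anchors. Our regret bound concerns this combined prediction.

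**Algorithm 1: OKS-PS**

**Require:** the box $\Omega$, horizon $T$, precision $\varepsilon$ and criterion $J$.

Start a fixed-kernel learner at each anchor. For $t=1,\dots,T$:

1. Receive $x_t$ and collect the anchor forecasts in $\hat z_t\in\mathbb R^N$.
2. Predict $\hat y_t$ by the forecaster of Fact 1, with inputs $\hat z_1,\dots,\hat z_t$, the linear kernel and ridge parameter $\Lambda^{-2}$.
3. Receive $y_t$ and update every learner.
4. Form $\widehat J_t$ by (1).
5. Minimize $\widehat J_t$ over $\Omega$ by bisection with Fact 2, and output the resulting parameter $\theta_t$.

## 5 Theoretical Analysis

We first prove that the selection is globally optimal to the required precision. We then bound the regret and the computational complexities.

### 5.1 Selection Analysis

**Theorem 1** (Zero-Free Sector)**.** *Take any $n\le e^L$ instances. Let $\gamma_1,\dots,\gamma_m,\lambda$ be complex numbers with positive real parts such that*
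$$
|\operatorname{Im}\gamma_j|\le\tau\operatorname{Re}\gamma_j,\qquad
|\operatorname{Im}\lambda|\le\tau\operatorname{Re}\lambda,\qquad
e^{-L}/2\le\operatorname{Re}\lambda\le2e^L.
$$
*Then $M$ is invertible, $\|M^{-1}\|\le e^{4L}$, and $|(M^{-1})_{aa}|\ge e^{-5L}$ for every $a$.*

The proof uses three lemmas, each about $n\le e^L$ points in a Euclidean space of arbitrary dimension. The first shows that the inverse is local for real parameters. The second handles complex parameters inside one ball. The third assembles local inverses into a global one.

**Lemma 1.** *If $K_{ab}=e^{-\|x_a-x_b\|^2/2}$ and $\lambda\ge e^{-2L}$, then*
$$
|(M^{-1})_{ab}|\le\frac2\lambda e^{-\|x_a-x_b\|/(2\sqrt L)}.
$$

*Proof.* Let $\|v\|=1/(2\sqrt L)$ and $D=\operatorname{diag}(e^{\langle v,x_a\rangle})$, and let $g$ be a standard Gaussian vector. Completing the square gives
$$
(DKD^{-1})_{ab}=e^{\|v\|^2/2}\,\mathbb E\,e^{i\langle g,x_a-x_b-v\rangle}.
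$$
For any unit vector $w\in\mathbb C^n$, therefore,
$$
\operatorname{Re}w^*DKD^{-1}w=e^{\|v\|^2/2}\,\mathbb E\Big[\cos\langle g,v\rangle\,\Big|\sum_aw_ae^{-i\langle g,x_a\rangle}\Big|^2\Big].
$$
The squared modulus is at most $n$, and the cosine is negative with probability at most $2e^{-\pi^2L/2}$. The expression is thus at least $-4e^{-3L}\ge-\lambda/2$. It follows that $\|DM^{-1}D^{-1}\|\le2/\lambda$. Choose $v$ in the direction of $x_a-x_b$ and read off entry $(a,b)$. □

Now let $Q$ be a real diagonal matrix and $\beta$ a real number, with $\|Q\|,|\beta|\le3\tau$. For real $\lambda\in[e^{-L}/2,2e^L]$ and complex $|\zeta|\le1$, define $A=I+\zeta Q$ and
$$
M(\zeta)_{ab}=\exp\big(-\tfrac12(x_a-x_b)^\top A(x_a-x_b)\big)+\lambda(1+\zeta\beta)\delta_{ab}. \tag{2}
$$

**Lemma 2.** *If all $\|x_a\|\le\rho_0$, then $M(\zeta)$ is invertible and $\|M(\zeta)^{-1}\|\le3/\lambda$. If moreover $x_a=0$, then $|(M(\zeta)^{-1})_{aa}|\ge e^{-4L}$.*

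*Proof.* Let $U=\operatorname{diag}(e^{-\zeta x_a^\top Qx_a/2})$. For a multi-index $\alpha$, let $v_\alpha=(\varphi_\alpha(x_a))_a\in\mathbb R^n$ and $A^\alpha=\prod_lA_{ll}^{\alpha_l}$. Expanding $e^{x_a^\top Ax_b}$ gives
$$
M(\zeta)=UWU,\qquad W=\sum_\alpha A^\alpha v_\alpha v_\alpha^\top+\lambda(1+\zeta\beta)U^{-2}.
$$
We bound $\operatorname{Re}w^*Ww$ for a unit vector $w$.

Since $|\arg A^\alpha|\le6\tau|\alpha|$, the terms with $|\alpha|\le8\rho_0^2$ have argument at most $1$ and contribute nonnegatively. Since $|A^\alpha|\le2^{|\alpha|}$, the other terms have total norm at most
$$
2^{-8\rho_0^2}\sum_\alpha4^{|\alpha|}\|v_\alpha\|^2\le2^{-8\rho_0^2}\,ne^{3\rho_0^2}\le\lambda/4.
$$
Finally, $|\beta|$ and $|x_a^\top Qx_a|$ are at most $1/16$, so the diagonal term is within $\lambda/4$ of $\lambda I$. Hence $\operatorname{Re}w^*Ww\ge\lambda/2$. The first claim follows because $\|U^{-1}\|\le e^{1/32}$.

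If $x_a=0$, then $U_{aa}=1$, and the required entry is $w_a$ for $w=W^{-1}e_a$. We have $\|W\|\le e^{1/16}(n+2\lambda)\le6e^L$, so
$$
\operatorname{Re}w_a=\operatorname{Re}w^*Ww\ge\frac\lambda2\|w\|^2\ge\frac{\lambda}{2\|W\|^2}\ge e^{-4L}.\qquad\square
$$

**Lemma 3.** *Let $q\ge5$ and $\rho=16qL^{3/2}$. Suppose $|M_{ab}|\le e^{-\|x_a-x_b\|^2/2}$ for $a\ne b$. For each $a$, let $S_a$ contain all $b$ with $\|x_a-x_b\|\le\rho$, and suppose the principal submatrix on $S_a$ is invertible. Let column $a$ of $R$ be column $a$ of its inverse, extended by zeros. If*
$$
|R_{ba}|\le e^{2L}e^{-\|x_a-x_b\|/(8\sqrt L)}\quad\text{for all }a,b, \tag{3}
$$
*then $M$ is invertible and $\|M^{-1}-R\|\le2e^{(7-q)L}$.*

*Proof.* Let $E=MR-I$. Then $E_{ca}=0$ for $c\in S_a$. For $c\notin S_a$, we have $E_{ca}=\sum_{b\in S_a}M_{cb}R_{ba}$, and each $x_b$ is at distance at least $\rho/2$ from $x_a$ or from $x_c$. Each summand thus has modulus at most $e^{(2-q)L}$. Hence $\|E\|\le e^{(4-q)L}\le1/2$. Now use $M^{-1}=R(I+E)^{-1}$ and $\|R\|\le e^{3L}$. □

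*Proof of Theorem 1.* Replace each instance by the concatenation of the vectors $\sqrt{\operatorname{Re}\gamma_j}\,\phi_j(x)$, restricting each block to the span of the data. The given matrix is then $M(i/3)$ in (2), with $\operatorname{Re}\lambda$ as the real ridge parameter, which we again call $\lambda$.

Let $S_a=\{b:\|x_a-x_b\|\le\rho_0\}$, and define $R(\zeta)$ from $M(\zeta)$ as in Lemma 3. Apply Lemma 2 to $S_a$ with the origin at $x_a$. It shows that $R_{ba}(\zeta)$ is holomorphic and bounded by $3/\lambda\le e^{2L}$ on the closed unit disc. For real $\zeta$ we have $A\succeq I/4$, so Lemma 1 gives
$$
|R_{ba}(\zeta)|\le e^{2L}e^{-\|x_a-x_b\|/(4\sqrt L)}.
$$

The harmonic measure of $[-1,1]$ in the upper half-disc, seen from $i/3$, is $1-\frac4\pi\arctan\frac13>\frac12$. Since $\ln|R_{ba}|$ is subharmonic, the two bounds imply (3) at $\zeta=i/3$. Lemma 3 with $q=12$ gives $\|M^{-1}-R\|\le2e^{-5L}$. The theorem follows from $\|R\|\le e^{3L}$ and $|R_{aa}|\ge e^{-4L}$. □

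**Remark 1.** The angle must shrink with $L$. On the $2^k$ vertices of $\{0,\sqrt2\}^k$, the isotropic kernel matrix has eigenvalue $(1-e^{-\gamma})^k$. For $\lambda=2^{-k}$, the matrix $M$ is therefore singular at $\gamma=-\ln(1-e^{i\pi/k}/2)$, whose argument is $O(1/k)$. Thus $L^{-3}$ cannot be improved beyond order $L^{-1}$.

**Theorem 2** (Global Selection)**.** *For every sequence and every statistic $F$, we have $\sup_\Omega|\widehat F-F|\le e^{-3L}$. For each of the three criteria and at every round, step 5 of Algorithm 1 finds in $L^{O(m)}$ operations a parameter satisfying*
$$
J_t(\theta_t)\le\min_{\theta\in\Omega}J_t(\theta)+\varepsilon.
$$

*Proof.* Fix a box and consider the complex polydisc of radius $\tau/2$ about its center. Theorem 1 applies throughout it, and all kernel values there have modulus at most $1$. So $J^{\rm RL}_t$, $J^{\rm CV}_t$, $y^\top\omega$, $h_{t,\theta}(x)$ and $z_t$ are holomorphic and bounded by $e^{O(L)}$.

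The function $\ln\det M$ also extends holomorphically, because $\det M$ has no zeros. Its partial derivatives are $\operatorname{tr}(M^{-1}\partial_jM)$. The entries of $\partial_jK$ have modulus at most $\sup_{r\ge0}2re^{-r}\le1$, so these derivatives are bounded by $e^{O(L)}$. Integrating from the center gives the same bound for $\ln\det M$.

By Cauchy's estimates, the Taylor polynomial of $F$ with degree below $p$ in each variable has error at most $e^{O(L)}2^{-p}$ on the box. Interpolation reproduces this polynomial and amplifies errors by at most $\Lambda$. For $C_0$ large enough,
$$
|\widehat F-F|\le(1+\Lambda)e^{O(L)}2^{-p}\le e^{-3L}.
$$

On each box, $\widehat J_t$ has degree $L^{O(1)}$ in $m+1$ variables. Bisection with Fact 2 finds a level $\ell$ at most $e^{-3L}$ above its minimum over all boxes, and a box on which $\widehat J_t\le\ell$ is feasible. Repeatedly halve this box, keeping a feasible half. By Cauchy's estimates, $J_t$ is $e^{O(L)}$-Lipschitz. After $O(mL)$ halvings it therefore varies by at most $e^{-3L}$ on the remaining box. Every point of that box is optimal to within $4e^{-3L}\le\varepsilon$. □

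### 5.2 Regret Analysis

**Theorem 3** (Regret Bound)**.** *For every sequence, every $\theta\in\Omega$ and every $f\in\mathcal H_\gamma$, Algorithm 1 satisfies*
$$
\sum_{t\le T}\big[(\hat y_t-y_t)^2-(f(x_t)-y_t)^2\big]\le\lambda\|f\|_{\mathcal H_\gamma}^2+\ln\det(I+K/\lambda)+L^{O(m)}.
$$
*In particular, if $\Omega$ allows $\lambda=\sqrt T/r$, the regret against all hypotheses of norm at most $r$, over all candidate kernels, is at most $2r\sqrt T+L^{O(m)}$.*

*Proof.* For the sample ending in $(x_t,0)$ we have $z_t=-\lambda\omega_t$. Since $\|\lambda M^{-1}\|\le1$, this gives $|z_t|\le\sqrt T$. By Fact 1 and Hadamard's inequality, step 2 has regret at most $1+N\ln(1+4T^2\Lambda^2)=L^{O(m)}$ against the linear predictor $c(\theta)$.

By Theorem 2, $\langle c(\theta),\hat z_t\rangle$ is within $e^{-3L}$ of $z_t(\theta)$, so their cumulative losses differ by at most $1$. Applying Fact 1 to $\kappa_\gamma$ proves the first claim. The second uses $\ln\det(I+K/\lambda)\le T/\lambda$. □

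### 5.3 Complexity Analysis

Let $\bar\gamma$ be the coordinatewise largest candidate, and $\bar K$ its kernel matrix on all $T$ instances. Define $B=\log_2\det(I+\bar K/\nu)$. In the axis-aligned case, let $P\le T$ be the number of occupied cells in the grid with side $\bar\gamma_j^{-1/2}$ in block $j$.

**Theorem 4** (Computational Complexities)**.** *Algorithm 1 is deterministic and has the following worst-case costs.*

*(a) With dense learners, round $t$ takes time and space $L^{O(m)}t^2$, for all three criteria.*

*(b) With dictionary learners, a round takes time and space $L^{O(m)}B^2$, for $J^{\rm RL}$ and $J^{\rm ML}$.*

*(c) For axis-aligned kernels with $d\le L$ and local learners, a round takes time $L^{O(d)}$ and the space is $L^{O(d)}P$, for all three criteria.*

*Proof.* By Theorem 2, it suffices to treat one anchor. Part (a) is the block inversion formula. For the other parts, note that $\|M^{-1}\|\le1/\lambda$ and $(M^{-1})_{aa}\ge1/(1+\lambda)$. Entrywise errors of size $O(2^{-2p})$ in the kernel values or in $M^{-1}$ therefore change each statistic by $e^{O(L)}2^{-2p}\le2^{-p-1}$.

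(b) Projection changes each kernel value by at most $2\sqrt\nu$, which gives the required accuracy. Let $K_V$ be the kernel matrix of the dictionary $V$. Its Cholesky pivots exceed $\nu$, so those of $K_V+\nu I$ exceed $2\nu$. Hence
$$
2^{|V|}\le\det(I+K_V/\nu)\le\det(I+K/\nu)\le\det(I+\bar K/\nu).
$$
The last step is Oppenheim's inequality: $I+\bar K/\nu$ is the entrywise product of $I+K/\nu$ with the kernel matrix of $\kappa_{\bar\gamma-\gamma}$, which is positive semidefinite with unit diagonal. So $|V|\le B$. Rank-one updates in this dimension maintain the ridge solution, its objective value and the determinant in time $O(B^2)$.

(c) Let $S_a$ index the examples in the window of the cell containing $x_a$. By Lemmas 1 and 3, column $a$ of the inverse on $S_a$ is within $e^{-2p}$ of column $a$ of $M^{-1}$. In a window we have $\|x\|^2\le d(\rho+2)^2$, and $\sum_\alpha2^{|\alpha|}\varphi_\alpha(x)^2=e^{\|x\|^2}$. By Cauchy–Schwarz, truncation at degree $k$ changes kernel values by at most $e^{-2p}$. The Woodbury identity now gives
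$$
\lambda\omega_a=y_a-f(x_a),\qquad \lambda(M^{-1})_{aa}=1-u(x_a), \tag{4}
$$
up to errors $e^{O(L)-2p}$, where $f$ and $u$ belong to the cell of $x_a$.

Round $t$ increases $\ln\det M$ by $-\ln(M^{-1})_{tt}$, which (4) supplies. Tentatively inserting $(x,0)$ as example $a$ gives the forecast $-\lambda\omega_a$ and the hypothesis value $-\omega_a/(M^{-1})_{aa}$. It remains to compute, over the examples of each cell,
$$
\sum_a y_a(y_a-f(x_a))\qquad\text{and}\qquad\sum_a\frac{(y_a-f(x_a))^2}{(1-u(x_a))^2}. \tag{5}
$$

Buffered examples are summed directly. On insertion, each of them multiplies $\det G$ by $1/(1-u(x_t))>2$. Since $\det(G/\lambda)\le(1+T/\lambda)^{(k+1)^d}$, a buffer holds $L^{O(d)}$ examples.

For a discarded example, $u(x_a)\le1/2$ holds at all later rounds, because $G$ only increases. We may thus replace $(1-u)^{-2}$ by $\sum_{j<4p}(j+1)u^j$, with error $O(p2^{-4p})$. Both summands in (5) are then polynomials in $(x,e^{-\|x\|^2/2},y)$ of degree at most $8kp$ in each variable. Expanding them and substituting the moments takes $L^{O(d)}$ operations.

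An example lies in $L^{O(d)}$ windows. We update those cells, recompute their sums (5), and adjust the totals. Only cells with nonempty windows are stored, in a balanced search tree. At any anchor at most $2^dP$ cells are occupied, which gives the space bound. □

| Approach | Loss | Time (round $t$) | Selected kernel |
|---|---|---|---|
| OKL-GD [Chen *et al.*, 2016] | square | $O(t)$ | gradient step |
| OKS-SIL [Zhang and Liao, 2020] | hinge | linear in its budget | gradient step |
| Lipschitz grid, dense learners | square | $e^{O(mL)}t^2$ | global $\varepsilon$-optimum |
| OKS-PS, any dimension | square | $L^{O(m)}t^2$ | global $\varepsilon$-optimum |
| OKS-PS, axis-aligned in $\mathbb R^d$ | square | $L^{O(d)}$ | global $\varepsilon$-optimum |

Table 1: Approaches to online kernel selection in a continuous kernel space.

**Remark 2.** For rational Euclidean data and fixed $m$, selection with dense learners also takes time polynomial in the input length and $L$ in the bit model. It suffices to round kernel values and interpolation coefficients to $L^{O(1)}$ bits, use rational linear algebra, and apply Fact 2.

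## 6 Lower Bounds

Both lower bounds hold even offline. Notation introduced inside the proofs is local to them.

### 6.1 Influence of the Loss

Zhang and Liao [2020] compare their learner with the best pair of a bandwidth and a hypothesis under the hinge loss. For isotropic Gaussian kernels and labels $\pm1$, the regularized form of this criterion is
$$
V(\gamma)=\min_{f\in\mathcal H_\gamma}\ \sum_a[1-y_af(x_a)]_++\lambda\|f\|_{\mathcal H_\gamma}^2.
$$
Evaluating $V$ is a convex quadratic program. By Remark 2, its square-loss analogue can be minimized over $\gamma$ in polynomial time.

**Theorem 5** (Hinge Loss)**.** *There is a fixed compact interval $\Gamma\subset(0,\infty)$ for which the following problem is NP-hard. Given rational examples in a Euclidean space of arbitrary dimension, and $\lambda,\varepsilon>0$ in binary, find $\gamma\in\Gamma$ with $V(\gamma)\le\min_\Gamma V+\varepsilon$.*

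*Proof.* We reduce from 3-SAT with $n$ variables.

*Step 1: a convex function minus one square.* For $b\in[0,1]^n$, set $z_{n+1}=0$ and $z_k=b_k+z_{k+1}/4\in[0,4/3]$. Let $\ell_C(b)$ be the sum of the literals of clause $C$, each read as $b_k$ or $1-b_k$. Define
$$
v(b)=\sum_k16^{1-k}\Big([b_k]_++\tfrac12\big[z_{k+1}-\tfrac43(1-b_k)\big]_+\Big)+\sum_C[1-\ell_C(b)]_+.
$$
We have $z_1^2=\sum_k16^{1-k}(b_k^2+b_kz_{k+1}/2)$. Also, for $z\in[0,4/3]$,
$$
b_kz-\big[z-\tfrac43(1-b_k)\big]_+=\min\{b_kz,(1-b_k)(\tfrac43-z)\}\le\tfrac43b_k(1-b_k).
$$
Therefore
$$
v(b)-z_1^2\ge\frac13\sum_k16^{1-k}b_k(1-b_k)+\sum_C[1-\ell_C(b)]_+,
$$
with equality for Boolean $b$.

Let $\mu$ be the minimum of $v(b)-z_1^2$ on the cube. If the formula is satisfiable, then $\mu=0$. Otherwise $\mu\ge16^{-n}$. Indeed, either some $b_k$ lies in $[1/4,3/4]$, or a clause violated by the rounding of $b$ has $\ell_C(b)\le3/4$.

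*Step 2: concavity from the bandwidth.* Let $D(\gamma)=\gamma(1+9e^{-\gamma})$ and $g=10/D$. The derivative $g'$ is negative on $(0,1]$ and for large $\gamma$, and $g'(2)>0$. It thus has a positive maximum in $(1,\infty)$. By analyticity, there is a rational $\gamma_0$ slightly to the right of the maximizer with
$$
-2g'(\gamma_0)/\gamma_0<g''(\gamma_0)<0.
$$
Set $w_0=\gamma_0\sqrt{g'(\gamma_0)}$. The function $w_0^2/\gamma+g(\gamma)$ has a critical point at $\gamma_0$. Its second derivative is positive on a compact interval $\Gamma\subset(1,\infty)$ with rational endpoints around $\gamma_0$. By the implicit function theorem, $\psi(w)=\min_{\gamma\in\Gamma}\{w^2/\gamma+g(\gamma)\}$ is smooth near $w_0$, with
$$
c_1:=\psi'(w_0)=\frac{2w_0}{\gamma_0}>0,\qquad
c_2:=-\frac{\psi''(w_0)}2=\frac{-g''(\gamma_0)}{2g'(\gamma_0)+\gamma_0g''(\gamma_0)}>0.
$$

Let $\eta=c_316^{-n}$ for a small rational constant $c_3>0$. For $(w,b)\in\mathbb R^{1+n}$, define
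$$
H=c_1\eta[2-z_1]_++c_2\eta^2v(b)+\Pi|w-w_0-\eta z_1|+\Pi^2\sum_k\big([-b_k]_++[b_k-1]_+\big),
$$
and let $F(\gamma)=\min_{w,b}\{w^2/\gamma+H\}$. Take $\Pi$ polynomially large. Then projecting $b$ onto the cube, and afterwards setting $w=w_0+\eta z_1$, does not increase the objective. So $0\le F\le F_0$ on $\Gamma$ for a polynomially bounded integer $F_0$. Taylor expansion of $\psi$ gives
$$
\min_\Gamma(F+g)=\psi(w_0)+2c_1\eta+c_2\eta^2\mu+O(\eta^3). \tag{6}
$$
For small $c_3$, the remainder is at most a tenth of the gap $\Delta=c_2\eta^216^{-n}$.

*Step 3: a linear support vector machine.* Write $H=\sum_{i\le r}[\beta_i-l_i(w,b)]_+$, with linear forms $l_i$ and polynomially bounded $r$. Introduce a variable $s$, and replace term $i$ by $[1-s+s\beta_i-l_i(w,b)]_+$. Add $r'=r+2F_0$ copies of $[1+s]_++2[1-s]_+$, which is at least $2+|1-s|$.

The new minimum is $F+2r'$, attained at $s=1$. To see this, drop $1-s$ from the first $r$ terms, which changes them by at most $r|1-s|$. For $s>0$, rescaling $(w,b)$ shows that
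$$
w^2/\gamma+\sum_i[s\beta_i-l_i(w,b)]_+\ge\min\{s,s^2\}F\ge F-2F_0|1-s|.
$$
For $s\le0$, the last bound holds because the left side is nonnegative. The added copies cover both deficits.

Every hinge term now has the form $[1-\langle a_i,u\rangle]_+$ in the variable $u=(w,\xi b,\xi s)$, for any chosen $\xi>0$. Replacing $w^2$ by $\|u\|^2$ raises the minimum by at most $(n+1)\xi^2$. Up to this error, duality gives
$$
F(\gamma)+2r'=\max_{0\le\alpha_i\le1}\ \sum_i\alpha_i-\frac\gamma4\Big\|\sum_i\alpha_ia_i\Big\|^2. \tag{7}
$$

*Step 4: Gaussian examples.* Give each index so far the center $o_i=0$. Add ten indices whose vectors $a_i$ all equal one unit vector orthogonal to the earlier $a_i$. Give them orthonormal centers $o_i$ orthogonal to every $a_j$. For each index, create the two examples $(o_i\pm\delta a_i,\pm1)$, and set $\lambda=2\delta^2$.

The dual of $V$ is concave and is invariant under swapping the two examples of every pair simultaneously. It therefore has a maximizer with equal weights within pairs. Expanding in $\delta$, with $T$ the number of examples, gives uniformly on $\Gamma$
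$$
\frac{V(\gamma)}2=\max_{0\le\alpha_i\le1}\Big\{\sum_i\alpha_i-\frac\gamma4\sum_{i,j}\alpha_i\alpha_je^{-\gamma\|o_i-o_j\|^2/2}\langle a_i,a_j\rangle\Big\}+O\big(T^2\delta^2\max_i\|a_i\|^4\big).
$$
The maximization splits into (7) and a problem on the ten new indices. Since $D\ge2$ on $\Gamma$, the latter is solved by $\alpha_i=2/D$ and has value $g(\gamma)$.

Choose $\xi$ and then $\delta$ exponentially small, and round the $a_i$ to polynomially many bits. This takes polynomial time, since all constants are explicit elementary expressions in the fixed rational $\gamma_0$. We obtain $|V/2-F-g-2r'|\le\Delta/10$ on $\Gamma$. Take a rational $\varepsilon\in[\Delta/20,\Delta/10]$. By (6), evaluating $V$ to accuracy $\varepsilon$ at an $\varepsilon$-minimizer decides whether $\mu=0$. □

**Remark 3.** The reduction uses exponentially small $\lambda$ and $\varepsilon$. It excludes a hinge-loss analogue of the polynomial dependence on $L$ in Remark 2, unless P = NP. It does not exclude low hinge regret or selection to low precision.

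### 6.2 Influence of the Number of Bandwidths

Under the Exponential Time Hypothesis (ETH), $k$-Clique on $n$ vertices cannot be solved in time $C(k)n^{o(k)}$ for any computable $C$ [Chen *et al.*, 2006].

**Theorem 6** (Number of Bandwidths)**.** *Assume ETH, and fix one of the three square-loss criteria. No algorithm finds an $\varepsilon$-minimizer for axis-aligned kernels with $m=d$ in time $C(m)(TL)^{o(m)}$ times a polynomial in the input length, for any computable $C$. This holds even for $\lambda=1$ and $\varepsilon=T^{-O(1)}$.*

*Proof.* Take a graph on $n\ge k$ vertices with at least one edge, and let $H=12k^2$. For $v=1,\dots,n$, define
$$
\chi_v(\gamma)=e^{-\gamma H^{-2v}/2}-e^{-\gamma H^{2-2v}/2}.
$$
These functions are nonnegative, their sum is at most $1$, and $\chi_v(H^{2v-1})\ge1-3/H$. For $\gamma\in[1,H^{2n}]^k$, let
$$
\Psi(\gamma)=\sum_{i<j}\ \sum_{(u,v)\text{ adjacent}}\chi_u(\gamma_i)\chi_v(\gamma_j).
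$$
This is the expected number of adjacent pairs when each $i$ independently draws vertex $v$ with probability $\chi_v(\gamma_i)$, and otherwise draws nothing. Hence $\max\Psi\ge\binom k2-\frac14$ if there is a $k$-clique, and $\max\Psi\le\binom k2-1$ if there is none.

Expand $\Psi$ into $O(k^2n^2)$ terms $\sigma_l\exp(-\frac12\sum_i\gamma_iv_{l,i}^2)$, with signs $\sigma_l$ and rational $v_l\in\mathbb R^k$. Add a last coordinate whose parameter is fixed to $1$. For an integer $s$, term $l$ contributes the examples $((0,3sl),1)$ and $((v_l,3sl+s),\sigma_l)$.

Let $\delta=e^{-s^2/2}$ and $\lambda=1$. Then $M=2I+E$, where $E$ has zero diagonal, $\|E\|\le T\delta$, and $y^\top Ey=2\delta\Psi+O(T^2\delta^4)$. Up to errors $O(T^4\delta^2)$, expansion in $E$ gives
$$
J^{\rm RL}=\frac T2-\frac{\delta\Psi}2,\qquad J^{\rm ML}=J^{\rm RL}+T\ln2,\qquad J^{\rm CV}=T-2\delta\Psi.
$$
Take the least $s$ with $\delta\le cT^{-4}$, for a small constant $c$, and a rational $\varepsilon\in[\delta/40,\delta/20]$. Evaluating $\Psi$ at an $\varepsilon$-minimizer then decides whether a clique exists. Here $m=k+1$, while $T$, $L$ and the input length are polynomial in $n$. □

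## 7 Conclusion

For the square loss and a fixed number of Gaussian bandwidths, global kernel selection over a continuum costs only a polylogarithmic factor more than learning with one kernel, in any dimension. For axis-aligned kernels in fixed dimension, each round takes polylogarithmic time. Under ETH the exponent cannot be sublinear in the number of bandwidths, and for the hinge loss high-precision selection is NP-hard with a single bandwidth. Our constants and exponents are large, and we make no claim of practical speed. The exact width of the zero-free sector, between orders $L^{-3}$ and $L^{-1}$, remains open.
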